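# A Sharp Reverse Weiss-Weinstein Inequality for Change-Point Estimation in Poisson Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Weiss-Weinstein bound on a change location depends on the two distributions only through their Bhattacharyya coefficient. This paper determines the largest possible minimum mean square error for a given coefficient, at every sample size. It also evaluates the bound in closed form when all test points are used. For Poisson data with known rates, that lower bound becomes an upper bound when the rates are halved, and this 3 dB margin cannot be reduced. We then treat multiple changes and obtain an improved lower bound for unknown rates.

## I. Introduction

Locating abrupt changes in the rate of a counting process is a basic task in photon-counting astronomy [2]. Since the locations are discrete, their estimation is usually assessed with bounds that need no derivative. Barankin-type bounds were obtained for one change in [3] and for several in [4]. The Weiss-Weinstein (WW) bound [5] was applied to multiple changes in [6]. Bacharach, El Korso, Renaux and Tourneret combined it with a Cramér-Rao bound to handle unknown Poisson rates [1], and later treated a hybrid setting [7]. These works judge tightness by simulation. The optimal error is known exactly in the Brownian limit [8], and has been simulated in the Poisson limit [9] and for Gaussian sequences [10]. Other results concern the maximum likelihood estimator [11] or the probability of a large error [12].

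In [1], the two distributions adjacent to a change enter its WW terms through one number, their Bhattacharyya coefficient $\rho=e^{-b}$. This raises a question that we have not found in the literature: how large can the optimal global mean square error (GMSE) be among all problems that share the same bound? The usual union bound does not answer it, since it grows as $b^{-3}$ for small changes while the WW bound grows as $b^{-2}$.

In this paper, we answer the question exactly. One polynomial $U_n$ gives both the WW bound with all test points, which is $U_n(\rho^2)$, and the worst-case optimal GMSE, which is $U_n(\rho)$. The proof expands the posterior variance over pairs of test points and averages each term over rotations of the data. Such averaging is classical [13], and our telescoping step is a discrete counterpart of an identity of Chaumont, Hobson and Yor [14]. The worst case is an erasure channel, which plays a similar extremal role in coding theory [15].

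## II. Change-Points in Poisson Time-Series: Problem Formulation

We use the model of [1]. Given the parameters, the observations $x_1,\ldots,x_T$ are independent, with

$$x_i\sim\mathcal P(\lambda_k)\quad\text{for } t_{k-1}<i\le t_k,\qquad k=1,\ldots,K+1,\tag{1}$$

where $t_0=0$ and $t_{K+1}=T$. The gaps $t_k-t_{k-1}$, $k\le K$, are independent and uniform on $\{1,\ldots,\tau\}$, with $\tau\ge2$ and $K\tau<T$. The vector $\boldsymbol t=[t_1,\ldots,t_K]^T$ is thus uniform on a set $\mathcal S\subset\mathbb Z^K$. The rates are known, except in Section IV-C. The smallest GMSE matrix for $\boldsymbol t$ is $\boldsymbol G=\mathbb E\,\mathrm{Cov}(\boldsymbol t\mid\boldsymbol x)$, which the posterior mean attains.

Our building block is a single change between arbitrary densities $f$ and $g$ with respect to a measure $\mu$. The location $t$ is uniform on $\{1,\ldots,n\}$, and the likelihood of $t=j$ is

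$$p_j(\boldsymbol x)=\prod_{i\le j}f(x_i)\prod_{j<i\le n}g(x_i).\tag{2}$$

We set $p_j=0$ for $j\notin\{1,\ldots,n\}$, and write

$$M_n=M_n(f,g)=\mathbb E\,\mathrm{Var}(t\mid\boldsymbol x),\qquad \rho=\int\sqrt{fg}\,\mathrm d\mu .$$

The pair $(f,g)$ is *regular* if both densities are positive on the same set, as Poisson distributions are. It is an *erasure pair* if $f=g$ almost everywhere on $\{fg>0\}$. In that case, an observation is uninformative with probability $\rho$, and otherwise reveals on which side of the change it lies.

Finally, let $u(n,h)=\max(1-h/n,0)$ and

$$U_n(z)=\frac12\sum_{h=1}^{n-1}h\,u(n,h)\,z^h=\frac{z}{2(1-z)^2}\left[1+z^n-\frac{(1+z)(1-z^n)}{n(1-z)}\right],\tag{3}$$

where the closed form holds for $z\ne1$. For $0\le z<1$, $U_n(z)$ increases with $n$ to $U_\infty(z)=z/(2(1-z)^2)$.

## III. Weiss-Weinstein Bound and Its Reverse

This section states the results for model (2) with $n\ge2$. All proofs are in the Appendix.

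### A. The bound with all test points

For a regular pair, the test functions of [1] are

$$\psi_h(\boldsymbol x,t)=\sqrt{p_{t+h}/p_t}-\sqrt{p_{t-h}/p_t},\qquad h=1,\ldots,n-1 .$$

Let $V_h=\mathbb E\{t\psi_h\}$ and $P_{hl}=\mathbb E\{\psi_h\psi_l\}$. The WW bound [5] reads

$$M_n\ge W_n\triangleq\max_{\boldsymbol c}\left(2\boldsymbol c^T\boldsymbol V-\boldsymbol c^T\boldsymbol P\boldsymbol c\right),\tag{4}$$

that is, $W_n=\boldsymbol V^T\boldsymbol P^{-1}\boldsymbol V$ when $\boldsymbol P$ is invertible. Keeping one test point per change, as in [1], gives at most $W_n$. Our first result is that the full bound needs neither a search nor a matrix inversion:

$$W_n=U_n(\rho^2).\tag{5}$$

The inequality $M_n\ge U_n(\rho^2)$ could also be deduced from the comparison with erasure channels in [16]. That comparison does not give the upper bound below.

### B. The reverse inequality

Define $\kappa_h(y)=h\tanh(y/2h)/\sinh(y/2)$, with $\kappa_h(0)=1$, so that $0<\kappa_h\le1$. Let

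$$A_h=\int\sqrt{f^{\otimes h}g^{\otimes h}}\;\kappa_h\!\left(\ln\frac{f^{\otimes h}}{g^{\otimes h}}\right)\mathrm d\mu^{\otimes h}\le\rho^h,$$

where the integrand is zero if either density vanishes. Our main result is that, *for every pair $(f,g)$ and every $n\ge2$,*

$$M_n\le\frac12\sum_{h=1}^{n-1}h\,u(n,h)\,A_h\le U_n(\rho),\tag{6}$$

*and $M_n=U_n(\rho)$ if and only if $(f,g)$ is an erasure pair.* For comparison, the union bound has the form (3) with $h^2$ in place of $h$.

Regular pairs come arbitrarily close to equality. For every $\rho\in(0,1)$,

$$\sup\{M_n(f,g):(f,g)\text{ regular with coefficient }\rho\}=U_n(\rho).\tag{7}$$

All the pairs in (7) have the same WW bound, so this answers the question of Section I. Moreover, every regular pair satisfies

$$W_n\le M_n\le4W_n+\tfrac14 .\tag{8}$$

The factor 4 cannot be lowered, whatever additive constant is allowed. We do not determine the smallest value of $M_n$ at a given $\rho$.

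## IV. Application to Poisson Time-Series

For the $k$-th change in (1), the Bhattacharyya coefficient is

$$\rho_k=\exp\left\{-\tfrac12\left(\sqrt{\lambda_{k+1}}-\sqrt{\lambda_k}\right)^2\right\}.$$

Multiplying both rates by $\gamma$ replaces $\rho_k$ with $\rho_k^\gamma$.

### A. One change

For $K=1$, model (1) reduces to (2) with $n=\tau$. Indexing the quantities by the rates, (4)–(6) give

$$W_\tau(\lambda_1,\lambda_2)\le M_\tau(\lambda_1,\lambda_2)\le W_\tau(\lambda_1/2,\lambda_2/2).\tag{9}$$

The optimal estimator therefore needs at most twice the exposure that the WW bound predicts. This 3 dB margin is sharp within the Poisson family: for every $\tau\ge2$ and $\gamma>1/2$, some rates satisfy $M_\tau(\lambda_1,\lambda_2)>W_\tau(\gamma\lambda_1,\gamma\lambda_2)$.

### B. Multiple changes

Let $K$ be arbitrary and the rates pairwise distinct. There is a constant $C$, depending only on $K$ and the rates, such that

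$$\mathrm{diag}\{U_\infty(\rho_k^2)\}-\frac{C}{\sqrt\tau}\boldsymbol I\;\preceq\;\boldsymbol G\;\preceq\;\mathrm{diag}\{U_\infty(\rho_k)\}+\frac{C}{\sqrt\tau}\boldsymbol I .\tag{10}$$

The 3 dB rule thus extends to the whole GMSE matrix. The right inequality holds for any $K+1$ distinct distributions, and no smaller limiting matrix is valid at that level of generality.

It is not enough for adjacent rates to differ. If $K=2$ and $\lambda_1=\lambda_3$, then $[\boldsymbol G]_{1,1}$ grows at least linearly with $\tau$.

### C. Unknown rates

As in [1], let the $\lambda_k$ now be independent of each other and of $\boldsymbol t$, with gamma priors of shapes $\alpha_k>2$ and rate $\beta$. That paper expresses its bound through

$$\Phi_k(h)=\mathbb E\{\rho_k^h\},\qquad u_k(h)=\begin{cases}u(\tau,h)^2,&k<K,\\ u(\tau,h),&k=K.\end{cases}$$

Let $O_k\le[\boldsymbol G]_{k,k}$ be the optimal GMSE for $t_k$ of an oracle that knows the rates and the other locations. For all $K$, $k$ and $\tau$,

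$$\frac12\sum_{h=1}^{\tau-1}h\,u_k(h)\,\Phi_k(2h)\;\le\;O_k\;\le\;\frac12\sum_{h=1}^{\tau-1}h\,u_k(h)\,\Phi_k(h).\tag{11}$$

The terms of the right-hand sum are the magnitudes of the entries $[\boldsymbol V_{22}]_{k,k}$ of [1]. The two sides of (11) differ by a factor that tends to $\sqrt2$ as $\tau\to\infty$. The upper bound concerns the oracle only, whereas the lower bound applies to every estimator in the model of [1].

For $K=1$, this lower bound is of order $\tau^{3/2}$. The location entry of the mixed bound of [1] is $O(\tau)$, uniformly in the test point. Hence (11) improves on it by a factor of order at least $\sqrt\tau$.

## V. Numerical Results

Table I evaluates the closed forms for known rates, with $T=80$, $K=1$, $\tau=79$ and $\lambda_1=4$. The optimal root GMSE lies between the last two columns.

**Table I.** Bounds on the root GMSE, in samples.

| $\lambda_2$ | $b=-\ln\rho$ | Best single test point | $\sqrt{U_\tau(\rho^2)}$ | $\sqrt{U_\tau(\rho)}$ |
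|---|---|---|---|---|
| 4.84 | 0.02 | 9.90 | 11.68 | 15.84 |
| 5.76 | 0.08 | 3.27 | 4.05 | 7.32 |
| 9 | 0.5 | 0.55 | 0.67 | 1.36 |
| 16 | 2 | 0.096 | 0.097 | 0.298 |

As $\tau\to\infty$ and then $b\to0$, the three bounds on the GMSE behave as $0.081/b^2$, $0.125/b^2$ and $0.5/b^2$. In the same units, the Brownian value of [8] is $\zeta(3)/(4b^2)\approx0.30/b^2$. The upper bound for one change can be refined by the middle term of (6), since for Poisson data

$$A_h=\rho^h\,\mathbb E\,\kappa_h\!\left(N\ln\frac{\lambda_1}{\lambda_2}-h(\lambda_1-\lambda_2)\right),\qquad N\sim\mathcal P\big(h\sqrt{\lambda_1\lambda_2}\big).$$

## Appendix: Details of the Derivations

### A. Derivation of (4) and (5)

Write $u(h)=u(n,h)$. Since $\sum_tp_t\psi_h=0$, every estimator $\hat t$ of finite GMSE satisfies $\mathbb E\{\hat t\psi_h\}=0$. Expanding $\mathbb E\{(t-\hat t-\boldsymbol c^T\boldsymbol\psi)^2\}\ge0$ gives (4).

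For admissible $i$ and $j$, we have $\int\sqrt{p_ip_j}=\rho^{|i-j|}$. There are $nu(\max(h,l))$ values of $t$ for which $t$, $t+h$ and $t+l$ are all admissible. There are $nu(h+l)$ values for which $t$, $t+h$ and $t-l$ are. Hence

$$V_h=-h\,u(h)\rho^h,\qquad P_{hl}=2u(\max(h,l))\rho^{|h-l|}-2u(h+l)\rho^{h+l}.$$

Set $a_l=\rho^l$. Then

$$\tfrac12[\boldsymbol{Pa}]_h=h\,u(h)\rho^h+\sum_{l>h}u(l)\rho^{2l-h}-\sum_{l\ge1}u(h+l)\rho^{h+2l}.$$

The two sums cancel after a shift of index, so $\boldsymbol{Pa}=-2\boldsymbol V$. As $\boldsymbol P\succeq0$, the maximum in (4) is reached at $\boldsymbol c=-\boldsymbol a/2$. Its value is $-\boldsymbol a^T\boldsymbol V/2=U_n(\rho^2)$.

### B. Derivation of (6) and (7)

*1) Expansion over pairs of test points.* Fix $\boldsymbol x$ and define

$$Q(i,j)=\min_m\sum_{l=i}^jp_l\,(l-m)^2,$$

with $Q(i,j)=0$ for $j\le i$. Then $M_n=n^{-1}\int Q(1,n)\,\mathrm d\mu^{\otimes n}$. For $i<j$, let

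$$\Delta(i,j)=Q(i,j)-Q(i+1,j)-Q(i,j-1)+Q(i+1,j-1).$$

Summing over $j$ gives $Q(i,n)-Q(i+1,n)$. Summing next over $i$ gives

$$Q(1,n)=\sum_{1\le i<j\le n}\Delta(i,j).\tag{12}$$

If $p_ip_j=0$, then $\Delta(i,j)=0$. Otherwise, put $h=j-i$ and $Z=\sum_{i<l<j}p_l$. Let $i+m$ be the center of mass of these interior weights, with $m=0$ if $Z=0$.

Each of the four values of $Q$ is the interior sum of squares plus the value obtained by collapsing the interior to its center of mass. The interior sums cancel, leaving

$$\Delta(i,j)=\frac{p_iZm^2+p_jZ(h-m)^2+p_ip_jh^2}{p_i+Z+p_j}-\frac{p_iZm^2}{p_i+Z}-\frac{p_jZ(h-m)^2}{p_j+Z}.$$

Collecting terms,

$$\Delta(i,j)=\frac{p_ip_j}{p_i+Z+p_j}\left[h^2-\frac{Zm^2}{p_i+Z}-\frac{Z(h-m)^2}{p_j+Z}\right].$$

The bracket is nonnegative because $0\le m\le h$. By the Cauchy-Schwarz inequality,

$$\frac{m^2}{p_i+Z}+\frac{(h-m)^2}{p_j+Z}\ge\frac{h^2}{p_i+2Z+p_j}.$$

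Consequently,

$$0\le\Delta(i,j)\le\frac{h^2\,p_ip_j}{p_i+2Z+p_j},\tag{13}$$

with equality on the right when $h=1$.

*2) Averaging over rotations.* The likelihoods $p_i,\ldots,p_j$ share a factor that depends only on the observations outside $x_{i+1},\ldots,x_j$, and this factor integrates to one. Rename the inner observations $\xi_1,\ldots,\xi_h$, and put

$$q_l=\prod_{s\le l}f(\xi_s)\prod_{s>l}g(\xi_s),\qquad F(\boldsymbol\xi)=\frac{h^2q_0q_h}{q_0+2q_1+\cdots+2q_{h-1}+q_h},$$

with $F=0$ when $q_0q_h=0$. By (13), $\int\Delta(i,j)\,\mathrm d\mu^{\otimes n}\le\int F\,\mathrm d\mu^{\otimes h}$.

Cyclic rotations of $\boldsymbol\xi$ preserve $\mu^{\otimes h}$, $q_0$ and $q_h$. We may therefore replace $F$ with its average $\bar F$ over the $h$ rotations.

Assume $q_0q_h>0$ and extend $\boldsymbol\xi$ periodically. Define

$$y_c=\prod_{s=1}^c\frac{f(\xi_s)}{g(\xi_s)},\qquad S_c=\sum_{l=0}^{h-1}y_{c+l},\qquad r=\frac{q_h}{q_0},$$

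with $y_0=1$. Since $y_{c+h}=ry_c$, we have

$$S_{c+1}-S_c=(r-1)y_c,\qquad S_h=rS_0 .$$

Rotating by $c$ replaces $q_l$ with $q_0y_{c+l}/y_c$. Thus

$$\bar F=h\,q_h\sum_{c=0}^{h-1}\frac{y_c}{S_c+S_{c+1}} .$$

If $r=1$, all the $S_c$ equal $\sum_{l<h}y_l$, and the sum is $1/2$.

If $r\ne1$, let $z_c=\ln(S_{c+1}/S_c)$. These numbers all have the sign of $r-1$, and they add up to $\ln r$. The $c$-th term of the sum equals $\tanh(|z_c|/2)/|r-1|$. Concavity of $\tanh$ on $[0,\infty)$ then gives

$$\bar F\le\frac{h^2q_h}{|r-1|}\tanh\frac{|\ln r|}{2h}=\frac h2\sqrt{q_0q_h}\;\kappa_h(\ln r).$$

The last expression also equals $\bar F$ when $r=1$. Therefore $\int\Delta(i,j)\le hA_h/2$.

There are $n-h$ pairs at distance $h$ in (12), which proves the first inequality in (6). The second follows from $\tanh y\le y\le\sinh y$ for $y\ge0$.

*3) Case of equality.* If $M_n=U_n(\rho)$, then $A_1=\rho$. Since $\kappa_1(y)<1$ for $y\ne0$, the pair is an erasure pair.

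Conversely, for an erasure pair and almost every $\boldsymbol x$, the positive $p_l$ occupy consecutive indices and share one value $p$. If there are $N$ of them, then

$$Q(1,n)=\frac{pN(N^2-1)}{12}=\frac12\sum_{i<j}(j-i)\sqrt{p_ip_j}.$$

Integration gives $M_n=U_n(\rho)$.

To obtain (7), take the three-letter distributions

$$f=\big(a(1-\epsilon),\,1-a,\,a\epsilon\big),\qquad g=\big(a\epsilon,\,1-a,\,a(1-\epsilon)\big),$$

with $a=(1-\rho)/(1-2\sqrt{\epsilon(1-\epsilon)})$. For small $\epsilon>0$, they form a regular pair with coefficient $\rho$. As $\epsilon\to0$ they tend to an erasure pair, and $M_n$ is continuous in the probabilities.

### C. Derivation of (8) and sharpness of (9)

Since $u(n,h)\ge u(n,2h)$,

$$4U_n(\rho^2)\ge\sum_{j\text{ even}}j\,u(n,j)\rho^j=U_n(\rho)+U_n(-\rho).$$

By (3), $-U_n(-\rho)\le\rho/(1+\rho)^2\le1/4$. Together with (5) and (6), this proves (8).

As $\rho\to1$, the function $U_\infty(\rho^2)$ diverges and $U_\infty(\rho)/U_\infty(\rho^2)=(1+\rho)^2/\rho$ tends to 4. By (7), the factor 4 is optimal.

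For (9), keep only the terms with $h=1$ in (12). The others are nonnegative, so

$$M_\tau\ge u(\tau,1)\int\frac{fg}{f+g}\,\mathrm d\mu\ge\frac14\int\min(f,g)\,\mathrm d\mu .$$

Fix $b$, set $\sqrt{\lambda_2}=\sqrt{\lambda_1}+\sqrt{2b}$, and let $\lambda_1\to\infty$. Under $f$, the central limit theorem shows that $\ln(g/f)$ tends in law to $\mathcal N(-4b,8b)$. Hence

$$\int\min(f,g)\,\mathrm d\mu=\mathbb E_f\min(1,g/f)\longrightarrow\mathrm{erfc}(\sqrt b).$$

For large $b$, this limit is $e^{-b+o(b)}$. On the other hand, $W_\tau(\gamma\lambda_1,\gamma\lambda_2)\le U_\infty(e^{-2\gamma b})=O(e^{-2\gamma b})$. If $\gamma>1/2$, it suffices to take $b$ large and then $\lambda_1$ large.

### D. Derivation of (10)

Let $f_1,\ldots,f_{K+1}$ be the segment densities, and let $\bar\rho<1$ be the largest Bhattacharyya coefficient between two of them. Write $p_{\boldsymbol\ell}$ for the likelihood of $\boldsymbol t=\boldsymbol\ell$.

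*1) A moment bound.* Two vectors $\boldsymbol\ell,\boldsymbol\ell'\in\mathcal S$ assign different segments to every observation lying between $\ell_k$ and $\ell_k'$. Therefore

$$\int\sqrt{p_{\boldsymbol\ell}\,p_{\boldsymbol\ell'}}\le\bar\rho^{\,\|\boldsymbol\ell-\boldsymbol\ell'\|_\infty}.$$

Let $\boldsymbol t'$ be drawn from the posterior restricted to any fixed subset of $\mathcal S$ that contains $\boldsymbol\ell$. It equals $\boldsymbol\ell'$ with probability at most $\min(1,p_{\boldsymbol\ell'}/p_{\boldsymbol\ell})\le\sqrt{p_{\boldsymbol\ell'}/p_{\boldsymbol\ell}}$. Hence

$$\mathbb E\{\|\boldsymbol t'-\boldsymbol t\|_1^3\mid\boldsymbol t=\boldsymbol\ell\}\le C_0\triangleq\sum_{\boldsymbol d\in\mathbb Z^K}\|\boldsymbol d\|_1^3\,\bar\rho^{\,\|\boldsymbol d\|_\infty}<\infty .\tag{14}$$

*2) Revealing a box.* Put $n=\lceil\sqrt\tau\rceil$. Cut $\mathbb Z$ into blocks of length $n$, using an independent uniform offset $o$. Products of blocks partition $\mathbb Z^K$ into boxes. Let $\mathcal B$ be the box containing $\boldsymbol t$, and let $\boldsymbol G'=\mathbb E\,\mathrm{Cov}(\boldsymbol t\mid\boldsymbol x,o,\mathcal B)$.

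Draw $\boldsymbol t'$ from the full posterior, independently of $\boldsymbol t$ given $\boldsymbol x$, and call its box $\mathcal B'$. By the law of total covariance, $\boldsymbol G-\boldsymbol G'\succeq0$ and

$$\mathrm{tr}(\boldsymbol G-\boldsymbol G')=\tfrac12\,\mathbb E\big\|\mathbb E\{\boldsymbol t-\boldsymbol t'\mid\boldsymbol x,o,\mathcal B,\mathcal B'\}\big\|_2^2 .$$

The inner expectation vanishes when $\mathcal B=\mathcal B'$. Given $\boldsymbol t$ and $\boldsymbol t'$, the boxes differ with probability at most $\|\boldsymbol t-\boldsymbol t'\|_1/n$. Jensen's inequality and (14) therefore give

$$\mathrm{tr}(\boldsymbol G-\boldsymbol G')\le\frac{C_0}{2n}.$$

*3) Separating the changes.* If $\mathcal B\subset\mathcal S$, its $K$ blocks are disjoint and ordered. The prior and the likelihood then factor into $K$ problems of type (2). The conditional GMSE matrix is thus

$$\boldsymbol D=\mathrm{diag}\{M_n(f_k,f_{k+1})\}.$$

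Within a box, each gap differs from its value at $\boldsymbol t$ by at most $2(n-1)$. Hence $\Pr(\mathcal B\not\subset\mathcal S)\le4K(n-1)/\tau\le4K/\sqrt\tau$. For every box, (14) bounds the trace of the conditional GMSE matrix by $C_0/2$. Also, $\|\boldsymbol D\|\le U_\infty(\bar\rho)$ by (6). It follows that

$$\|\boldsymbol G-\boldsymbol D\|=O(\tau^{-1/2}).\tag{15}$$

Now apply (4)–(6) to $\boldsymbol D$, and use $0\le U_\infty(z)-U_n(z)\le(2n)^{-1}\sum_hh^2z^h$. This proves (10). Regularity was needed only for the lower bound.

*4) Sharpness and repeated rates.* Give each observation $K$ independent coordinates. Let the $k$-th coordinate switch at $t_k$ between the two members of an erasure pair with coefficient $\rho_k$. Then $\boldsymbol D=\mathrm{diag}\{U_n(\rho_k)\}$, so by (15) the upper limit in (10) is attained.

Finally, let $K=2$ and $\lambda_1=\lambda_3$, and put $d=\lfloor\tau/2\rfloor$. The event $\{t_2=t_1+1,\ t_1\le2d\}$ has probability $2d/\tau^2$. On this event, reveal the pair $\{j,j+d\}$, $1\le j\le d$, that contains $t_1$. The two remaining hypotheses differ in two observations, so their coefficient is $\rho_1^2$. By (4) and (5) with $n=2$, the conditional GMSE is at least $d^2\rho_1^4/4$. Hence $[\boldsymbol G]_{1,1}\ge d^3\rho_1^4/(2\tau^2)$.

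### E. Derivation of (11)

Given the rates and the other locations, $t_k$ is uniform on an interval of $N$ integers, where $N$ is independent of the rates. The conditional problem is of type (2), so

$$\mathbb E\,U_N(\rho_k^2)\le O_k\le\mathbb E\,U_N(\rho_k).$$

The quantity $\mathbb E\,u(N,h)$ is the probability that increasing $t_k$ by $h$ keeps $\boldsymbol t$ in $\mathcal S$. This move lengthens the $k$-th gap by $h$ and, if $k<K$, shortens the next gap by $h$. The probability is therefore $u_k(h)$, and (11) follows.

The variable $\delta=\sqrt{\lambda_{k+1}}-\sqrt{\lambda_k}$ has a bounded continuous density $\varphi$, with $\varphi(0)>0$. Thus $\Phi_k(h)\sim\varphi(0)\sqrt{2\pi/h}$ as $h\to\infty$. Both sums in (11) are consequently of order $\tau^{3/2}$, and their ratio tends to $\sqrt2$.

Now let $K=1$, $1\le h<\tau$ and $u=u(\tau,h)$. In the notation of [1], the location entry of the mixed bound is

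$$\frac{V_{22}^2}{P_{22}-\boldsymbol P_{12}^T\boldsymbol P_{11}^{-1}\boldsymbol P_{12}} .$$

The formulas of that paper give the following estimates, with constants independent of $h$ and $\tau$.

- The numerator is $V_{22}^2=h^2u^2\Phi_1(h)^2=O(hu^2)$.
- We have $P_{22}=2u-2u(\tau,2h)\Phi_1(2h)\ge2u(1-\Phi_1(2))$.
- The matrix $\boldsymbol P_{11}$ is diagonal, with entries at least a positive constant times $\tau$.
- Each entry of $\boldsymbol P_{12}$ has magnitude at most $hu\,\mathbb E\{\lambda_l^{-1/2}|\delta|e^{-h\delta^2/2}\}$, with $l=1$ or $2$. Given $\lambda_l$, the density of $\delta$ is uniformly bounded, and $\int|y|e^{-hy^2/2}\,\mathrm dy=2/h$. These entries are therefore $O(u)$.

For large $\tau$, the denominator is thus at least $u(1-\Phi_1(2))$. The entry is $O(hu)=O(\tau)$, as claimed in Section IV-C.
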